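# Bounded Sparsity Lowers the Evaluation Exponent of Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the function evaluations needed to find a feasible point with residual at most $\varepsilon$ for a convex constrained monotone equation in $\mathbb R^n$. The map is monotone and $L$-Lipschitz on $\mathbb R^n$, a solution lies within distance $R$ of the starting point, and the Jacobian pattern is known and has at most $s$ entries in each row and column. Conjugate gradient projection methods use $O(\chi^2)$ evaluations, where $\chi=LR/\varepsilon$. For every fixed $s$, we give a randomized derivative-free method that uses $O_s(\chi^{2-1/(3s^s)}\log^2(n\chi))$ evaluations. Without constraints, it lowers the exponent $1$, which is optimal for dense maps, to $1-1/(6s^s)$. Neither differentiability nor a decomposition into monotone elements is assumed. Conversely, no method has an exponent below $2-320/s$, even on the nonnegative orthant, in polynomial dimension, and with exact derivative information. The bounds concern evaluations only, not arithmetic or storage.

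## 1. Introduction

We study the problem

$$H(t)=0,\qquad t\in\mathscr C,\tag{1}$$

where $\mathscr C\subseteq\mathbb R^n$ is closed and convex, and $H=(h_1,\dots,h_n)$ is $L$-Lipschitz and monotone:

$$D(x,y):=\langle H(x)-H(y),x-y\rangle\ge0,\qquad x,y\in\mathbb R^n.\tag{2}$$

An *$\varepsilon$-solution* is a point $t\in\mathscr C$ with $\|H(t)\|\le\varepsilon$. A solution is assumed to lie within distance $R$ of the starting point $t_0$, and we put $\chi=LR/\varepsilon\ge2$.

Solodov and Svaiter [1] introduced the hyperplane projection technique, and Wang et al. [2] extended it to convex constraints. Fang et al. [3] combined it with a hybrid conjugate gradient direction; see [4] for a recent method of the same family. With a suitable step, such methods need $O(\chi^2)$ evaluations. For $\mathscr C=\mathbb R^n$, anchoring reduces the count to $O(\chi)$ [5, 6], which is optimal for deterministic methods on dense maps [6, 7]. Jang and Ryu [8] showed, for fixed-point problems, that derivatives do not improve this order.

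Large systems, however, are usually sparse. In all six test problems of [3], each component involves at most three unknowns. We call $H$ *$s$-sparse* if there are known sets $S_1,\dots,S_n$ such that $h_i$ depends only on the coordinates in $S_i$, each $S_i$ has at most $s$ elements, and each coordinate belongs to at most $s$ of the sets.

The lower bounds just cited do not apply to this class, because they hide their hard maps by dense rotations. A sparse affine map is recovered from $O(s^2)$ evaluations by the grouping of Curtis et al. [9]. Sparse secant updates [10] and higher-order methods [11] rely on a smooth Jacobian. Dong et al. [12] obtained a nearly linear number of element queries for sums of low-dimensional convex functions, but each element must be convex and separately accessible. A sparse monotone map comes with no such decomposition.

This paper determines whether sparsity alone lowers the exponent of $\chi$. It does for every fixed $s$, and the gain necessarily vanishes as $s$ grows. Put $c_s=1/(6s^s)$.

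- A randomized method finds an $\varepsilon$-solution with $O_s(\chi^{2-2c_s}\log^2(n\chi))$ evaluations. When $\mathscr C=\mathbb R^n$, it needs $O_s(\chi^{1-c_s}\log^3(n\chi))$ (Theorem 1).
- For $d\ge25$, $s=6d+6$ and $\mathscr C=\mathbb R^n_+$, every randomized method needs $\Omega(\chi^{2-48/d}(d\log\chi)^{-8})$ evaluations in some dimension $n\le\chi^{5d}$ (Theorem 2).

To our knowledge, the first result is the first polynomial improvement over the dense rates that uses only monotonicity, Lipschitz continuity and a sparsity pattern.

Section 2 presents the algorithm, and Section 3 proves its complexity. Section 4 constructs the hard problems. Section 5 concludes.

## 2. Motivation and Algorithm

We first recall the standard estimate. A projection method sets $r_k=t_k+\alpha d_k$ and

$$t_{k+1}=P_{\mathscr C}\Big[t_k-m\frac{\langle H(r_k),t_k-r_k\rangle}{\|H(r_k)\|^2}H(r_k)\Big],\qquad 0<m<2 .$$

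Suppose that $\|d_k+H(t_k)\|\le\varkappa\|H(t_k)\|$ with $\varkappa<1$, as holds for the direction in [3]. For $\alpha=(1-\varkappa)/(8L)$, we have $-\langle H(r_k),d_k\rangle\ge\frac12(1-\varkappa)\|H(t_k)\|^2$ and $\|H(r_k)\|\le2\|H(t_k)\|$. Hence every solution $t^*$ satisfies

$$\|t_{k+1}-t^*\|^2\le\|t_k-t^*\|^2-\frac{m(2-m)(1-\varkappa)^4}{1024L^2}\|H(t_k)\|^2,\tag{3}$$

and $O(\chi^2)$ evaluations suffice.

To take steps much longer than $1/L$, one must predict $H$ at the next iterate. Tabulating each $h_i$ around the current point does this, but a new table at every step costs more than it saves. We therefore keep $s+1$ tables of very different ages. Restricted to $S_i$, the displacements from their centers are linearly dependent. This will imply that, for one table, the displacement consists of a tabulated offset and a small move along directions between earlier iterates. Monotonicity makes $H$ almost constant, on average, under such moves.

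In Sections 2 and 3 we scale $H$ so that $L=1$. Write $v^{(i)}$ for the restriction of $v$ to $S_i$. Then

$$|h_i(x)-h_i(y)|\le\|(x-y)^{(i)}\|,\qquad\sum_i\|v^{(i)}\|^2\le s\|v\|^2.\tag{4}$$

Each $S_i$ meets at most $s(s-1)$ of the other sets. Grouping rows with disjoint sets, as in [9], we can evaluate every $h_i$ at its own prescribed point with $s^2$ evaluations of $H$.

The algorithm treats $F=H+G$, where $G$ is a known firmly nonexpansive map:

$$\|G(x)-G(y)\|^2\le\langle G(x)-G(y),x-y\rangle .$$

Its input includes $z_1$ and $R$ such that $F$ has a zero $x^*$ with $\|z_1-x^*\|\le R$. Let $\mathscr B$ be the closed ball of radius $4R$ about $z_1$.

**Parameters.** For an integer $M\ge10^6s^5$, set $\lambda=10^6s^5/M$, $\kappa=1-s/M$, and

$$\tau_0=1,\quad\Theta_0=0,\qquad\Theta_j=M^2\tau_{j-1},\quad\tau_j=(M\Theta_j)^s\quad(1\le j\le s).$$

Thus $\tau_{j-1}$ divides $\tau_j$, and

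$$M^3\tau_s=M^{3(1+s+\dots+s^s)}\le M^{1/c_s}.\tag{5}$$

The number of iterations is $N\ge M^2\tau_s$. Put $\delta_0=R/\sqrt{nN}$.

**Anchors.** For $0\le j\le s$, divide the iteration indices into consecutive blocks of length $\tau_j$. At iteration $k>\tau_s$, let $a_j$ be the average of the iterates $x_{k'}$ in the last completed block of that length. These indices satisfy $0<k-k'<2\tau_j$.

**Tables.** For every $\delta'\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$ with $\delta'\le16R$, take a $(\delta'/M)$-net of the ball of radius $2\Theta_j\delta'$ in $\mathbb R^{S_i}$. Let $\mathscr G_{ij}$ be the union of these nets. The usual volume bound allows $|\mathscr G_{ij}|=O_s(\tau_j\log(nN))$.

For $g\in\mathscr G_{ij}$, the *entry* $(i,j,g)$ is the median of an odd number $J$ of independent samples of

$$Z=h_i\Big(a_j+\sum_{l>j}\gamma_l(a_l-a_j)+g\Big),\qquad\gamma\text{ uniform on }[0,1/M]^{s-j}.\tag{6}$$

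Table $j$ is rebuilt whenever a block of length $\tau_j$ is completed. The anchors $a_j,\dots,a_s$ do not change in between.

**Predictions.** For $x\in\mathscr B$, define

$$\delta_i(x)=\max\Big\{\delta_0,\ \max_{0\le j\le s}\frac{\|(x-a_j)^{(i)}\|}{\tau_j}\Big\}.$$

The entry $(i,j,g)$ is *admissible at $x$* if some $\theta\in\mathbb R^{s-j}$ satisfies

$$\|\theta\|_1\le\frac1{8M},\qquad\Big\|\Big(\kappa(x-a_j)-\sum_{l>j}\theta_l(a_l-a_j)\Big)^{(i)}-g\Big\|\le\frac{2\delta_i(x)}M.\tag{7}$$

Let $\mathscr P(x)$ consist of the vectors $p$ such that each $p_i$ lies in the convex hull of the entries of row $i$ that are admissible at $x$.

**Algorithm 1.**

*Step 0.* Choose $M,N,J$ and set $k=1$.

*Step 1.* If $k\le\tau_s$, start from $z_k$ and iterate $x\leftarrow x-\frac\lambda9(\lambda(x-z_k)+F(x))$ until $\|\lambda(x-z_k)+F(x)\|\le\lambda R/(2\sqrt N)$. Call the result $x_k$ and set $\nu_k=0$.

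*Step 2.* If $k>\tau_s$, update the anchors and tables. Without evaluating $H$ further, find $x_k\in\mathscr B$, $p_k\in\mathscr P(x_k)$ and a vector $\nu_k$ in the normal cone of $\mathscr B$ at $x_k$ such that

$$\lambda(x_k-z_k)+G(x_k)+p_k+\nu_k=0.\tag{8}$$

*Step 3.* Evaluate $H(x_k)$ and set

$$e_k=\lambda(x_k-z_k)+F(x_k)+\nu_k,\qquad z_{k+1}=x_k-e_k/\lambda.\tag{9}$$

*Step 4.* Stop if $k=N$. Otherwise increase $k$ and return to Step 1.

For $k>\tau_s$, the vector $e_k=H(x_k)-p_k$ is the prediction error. The outer iteration is the hybrid proximal extragradient step of [13], driven by a prediction as in optimistic methods [14]. The new ingredients are the tables and their analysis.

## 3. Convergence Analysis

We use the following assumptions.

(H 3.1) Problem (1) has a solution within distance $R$ of $t_0\in\mathscr C$.

(H 3.2) The map $H$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and can be evaluated everywhere.

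(H 3.3) The map $H$ is $s$-sparse. The pattern, $\mathscr C$, $L$ and $R$ are known.

We first check that Step 2 is well defined.

**Lemma 1.** *If all anchors lie in $\mathscr B$, then $\mathscr P(x)\ne\emptyset$ for every $x\in\mathscr B$, and (8) has a solution.*

*Proof.* Fix $i$ and write $\delta=\delta_i(x)\le8R$ and $v_j=(x-a_j)^{(i)}$. Then $\|v_j\|\le\tau_j\delta$. Let $\rho_j$ be the distance from $v_j$ to the span of $\{v_l:l>j\}$. The $s+1$ vectors are dependent, so some $\rho_j$ vanishes. Choose the largest $j$ with $\rho_j\le\Theta_j\delta$. Orthogonal projection gives

$$v_j=\sum_{l>j}b_lv_l+r,\qquad\|r\|\le\Theta_j\delta,\qquad\Big\|\sum_{l>j}b_lv_l\Big\|\le\tau_j\delta .$$

We claim that $|b_l|\le s/M^2$. If this holds for the indices strictly between $j$ and $l$, then

$$|b_l|\Theta_l\delta\le|b_l|\rho_l\le\Big\|\sum_{l'\ge l}b_{l'}v_{l'}\Big\|\le\tau_j\delta+\sum_{j<l'<l}\tau_{l'}\delta\le s\tau_{l-1}\delta .$$

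The claim follows by induction.

Put $b=\sum_lb_l$, so that $|b|\le1/2$. Since $v_j-v_l=(a_l-a_j)^{(i)}$,

$$\kappa v_j=\sum_{l>j}\theta_l(a_l-a_j)^{(i)}+\frac{\kappa r}{1-b},\qquad\theta_l=-\frac{\kappa b_l}{1-b}.$$

Here $\|\theta\|_1\le2s^2/M^2\le1/(8M)$, and the last term has norm at most $2\Theta_j\delta$. The net with $\delta\le\delta'<2\delta$ contains a point $g$ for which (7) holds.

There are finitely many entries, and each is admissible on a closed set. Hence $\mathscr P$ has a closed graph and nonempty convex values in a fixed box. For given $p$, (8) is a strongly monotone variational inequality on $\mathscr B$. Its unique solution $x(p)$ is continuous in $p$. Kakutani's theorem, applied to $p\mapsto\mathscr P(x(p))$, completes the proof. □

Call an entry with value $w$ *good* if the variable (6) satisfies $\Pr(Z\ge w)\ge1/4$ and $\Pr(Z\le w)\ge1/4$. By Hoeffding's inequality, an entry fails to be good with conditional probability at most $2e^{-J/8}$, given the past. A run creates $O_s(nN\log(nN))$ entries. We fix $J=O_s(\log(nN))$ so that all of them are good with probability at least $1-1/N$.

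For $\gamma\in[0,1/M]^{s-j}$, define

$$Y_j^\gamma(x)=a_j+\kappa(x-a_j)+\sum_{l>j}\gamma_l(a_l-a_j).$$

This is a convex combination of $x$ and the anchors, in which the anchors have total weight $s/M$. It does not depend on the row, although the coefficients $\theta$ in (7) do.

**Lemma 2.** *If all entries are good, then every $p\in\mathscr P(x)$ satisfies*

$$\|H(x)-p\|^2\le\frac8{M^2}\sum_i\delta_i(x)^2+16\sum_{j=0}^s\mathbb E_\gamma\|H(Y_j^\gamma(x))-H(x)\|^2.\tag{10}$$

*Proof.* Let $(i,j,g)$ be admissible, with value $w$ and coefficients $\theta$. Suppose that $w\ge h_i(x)$; the other case is symmetric. At least a quarter of the cube in (6) has $Z\ge w$. For each such $\gamma$, (4) and (7) give

$$h_i(Y_j^{\gamma-\theta}(x))\ge w-2\delta_i(x)/M .$$

Translation by $-\theta$ moves at most a fraction $M\|\theta\|_1\le1/8$ of the cube outside the cube. Therefore

$$|w-h_i(x)|\le\frac{2\delta_i(x)}M+\Big(8\,\mathbb E_\gamma|h_i(Y_j^\gamma(x))-h_i(x)|^2\Big)^{1/2}.$$

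Square this, and bound the expectation by its sum over all $j$. The resulting bound holds for every admissible entry of row $i$, and so for their convex combinations. Summing over $i$ gives (10). □

The next lemma combines the transportation formula for monotone operators [15] with Lipschitz continuity.

**Lemma 3.** *Let $\bar y=\sum_aw_ay_a$ be a convex combination and let $\bar H=\sum_aw_aH(y_a)$. Then*

$$\|H(\bar y)-\bar H\|^2\le2\sum_{a,b}w_aw_bD(y_a,y_b).$$

*Proof.* Put $Q=\frac12\sum_{a,b}w_aw_bD(y_a,y_b)=\sum_aw_a\langle H(y_a),y_a-\bar y\rangle$. For every $v$,

$$0\le\sum_aw_aD(\bar y+v,y_a)=\langle H(\bar y+v)-\bar H,v\rangle+Q\le\langle H(\bar y)-\bar H,v\rangle+\|v\|^2+Q .$$

Take $v=-(H(\bar y)-\bar H)/2$. □

To control the right-hand side of (10), we compare the trajectory with time shifts of itself.

**Lemma 4.** *Algorithm 1 uses $O_s(N\log^2(nN))$ evaluations. If all entries are good, then*

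$$\sum_{k=1}^N\|G(x_k)-G(x^*)\|^2\le\sum_{k=1}^N\langle F(x_k),x_k-x^*\rangle\le\lambda R^2,\qquad\sum_{k=1}^N\|H(x_k)-H(x^*)\|^2\le18\lambda R^2.\tag{11}$$

*Proof.* For $K\le N$, put

$$E=\lambda^{-2}\sum_{k\le K}\|e_k\|^2,\qquad W=R^2+E .$$

We prove by induction on $K$ that $W\le2R^2$ and that $x_K$ is interior to $\mathscr B$, so that $\nu_K=0$. Assume this for smaller indices. All sums below stop at $K$.

By (9), $\lambda(z_k-z_{k+1})=F(x_k)+\nu_k$. Hence, for every $u$,

$$\frac2\lambda\langle F(x_k)+\nu_k,x_k-u\rangle=\|z_k-u\|^2-\|z_{k+1}-u\|^2-\|x_k-z_k\|^2+\frac{\|e_k\|^2}{\lambda^2}.\tag{12}$$

Take $u=x^*$. The terms with $F(x_k)$ and $\nu_k$ are both nonnegative, so

$$\|z_k-x^*\|^2\le W,\qquad\sum_k\|x_k-z_k\|^2\le W,\qquad\sum_k\langle F(x_k),x_k-x^*\rangle\le\frac{\lambda W}2.\tag{13}$$

Together with (9), this gives

$$\|x_k-x^*\|^2\le4W,\qquad\sum_{k\ge2}\|x_k-x_{k-1}\|^2\le4W,\qquad\sum_{k<K}\|F(x_k)\|^2\le4\lambda^2W.\tag{14}$$

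Since $H$ is monotone and $G$ is firmly nonexpansive, $\|G(x_k)-G(x^*)\|^2\le\langle F(x_k),x_k-x^*\rangle$. As $\lambda\le1$, it follows that

$$\sum_{k<K}\|H(x_k)-H(x^*)\|^2\le9\lambda W,\qquad\sum_{k\le K}\|H(x_k)-H(x^*)\|^2\le13W.\tag{15}$$

The relations behind (12) are linear. They therefore hold for the differences between iterations $k+m$ and $k$, for any $m\ge1$. Apply (12) to these differences with $u=0$, and sum. The contributions of $G$ and $\nu_K$ on the left are nonnegative, so

$$\sum_{k\le K-m}D(x_{k+m},x_k)\le\frac\lambda2\big(\|z_{m+1}-z_1\|^2+4E\big)\le4\lambda W.\tag{16}$$

We now sum (10) over $\tau_s<k\le K$, with the anchors in force at each $k$. The distance $\|x_k-a_j\|$ is at most the total length of the last $2\tau_j$ steps. By Cauchy–Schwarz and (14), $\sum_k\|x_k-a_j\|^2\le16\tau_j^2W$. Hence, by (4),

$$\sum_k\sum_i\delta_i(x_k)^2\le R^2+16s(s+1)W\le33s^2W.\tag{17}$$

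Next, write $Y_j^\gamma(x_k)=\sum_{m\ge0}w_mx_{k-m}$ and $\bar H=\sum_mw_mH(x_{k-m})$. For $m\ge1$, the weights have a bound that is independent of $k$, $j$ and $\gamma$:

$$w_m\le\bar w_m:=\frac sM\sum_{l:\,m<2\tau_l}\frac1{\tau_l},\qquad\Omega:=\sum_{m\ge1}\bar w_m\le\frac{4s^2}M\le1 .$$

Lemma 3 and (16) give

$$\sum_k\|H(Y_j^\gamma(x_k))-\bar H\|^2\le2(2\Omega+\Omega^2)\cdot4\lambda W\le24\Omega\lambda W .$$

Cauchy–Schwarz and (15) give

$$\sum_k\|\bar H-H(x_k)\|^2\le\Omega\sum_{m\ge1}\bar w_m\sum_{k>m}\|H(x_{k-m})-H(x_k)\|^2\le52\Omega^2W .$$

Inserting these two bounds and (17) into (10), we obtain

$$\sum_{k>\tau_s}\|e_k\|^2\le10^5s^5\Big(\frac\lambda M+\frac1{M^2}\Big)W\le\frac{\lambda^2W}4 .$$

The iterations $k\le\tau_s$ contribute at most $R^2/4$ to $E$. Thus $W\le\frac54R^2+\frac14W$, and so $W\le2R^2$. By (14), $\|x_K-z_1\|\le(2\sqrt2+1)R<4R$. This closes the induction. Since $\nu_N=0$, the first bound in (15) extends to $k\le N$, and (11) follows.

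It remains to count evaluations. The map in Step 1 is $\lambda$-strongly monotone and $3$-Lipschitz, and $\|F(z_k)\|\le3R$ there. Each use of Step 1 therefore costs $O(M^2\log N)$ evaluations, for a total of $O(N\log N)$. Table $j$ is built at most $N/\tau_j$ times, each time with $O_s(\tau_jJ\log(nN))$ evaluations. □

**Theorem 1.** *Let (H 3.1)–(H 3.3) hold, and let $c_s=1/(6s^s)$. A randomized method returns an $\varepsilon$-solution with probability at least $2/3$ after*

$$O_s\big(\chi^{2-2c_s}\log^2(n\chi)\big)$$

*evaluations of $H$. If $\mathscr C=\mathbb R^n$, then $O_s(\chi^{1-c_s}\log^3(n\chi))$ evaluations suffice.*

*Proof.* By (3), we may assume that $\chi$ exceeds any given constant depending on $s$.

Take $G=I-P_{\mathscr C}$ and $z_1=t_0$, and let $x^*$ be the solution in (H 3.1). Choose $M=\lfloor\chi^{2c_s}\rfloor$ and $N=\lceil38\lambda\chi^2\rceil$. By (5), $N\ge\chi^2/M\ge M^2\tau_s$. Since $H(x^*)=G(x^*)=0$, (11) gives

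$$\sum_{k=1}^N\|H(P_{\mathscr C}[x_k])\|^2\le2\sum_k\|H(x_k)\|^2+2\sum_k\|G(x_k)\|^2\le38\lambda R^2\le N\varepsilon^2 .$$

We evaluate $H$ at the points $P_{\mathscr C}[x_k]$ and return the best one. The first bound follows from $N=O_s(\chi^{2-2c_s})$.

For $\mathscr C=\mathbb R^n$, take $G(x)=\mu(x-t_0)$ with $\mu=1/(2\chi)$. Let $x^*$ be the zero of $F$ and $t^*$ the solution in (H 3.1). Monotonicity gives $\langle x^*-t_0,x^*-t^*\rangle\le0$. Hence $\|x^*-t_0\|\le R$ and $\|H(x^*)\|\le\varepsilon/2$.

Choose $M=\lfloor\chi^{c_s}\rfloor$ and $N=\lceil4\lambda/\mu\rceil\ge M^2\tau_s$. By strong monotonicity and (11), the average of the iterates is within $R/2$ of $x^*$. Restart from this average, with the same $G$ and half the radius. After $\lceil\log_2(2\chi)\rceil$ runs, the distance to $x^*$ is at most $\varepsilon/2$, so the residual is at most $\varepsilon$. The probability that some run fails is $O(N^{-1}\log\chi)<1/3$. A run that exceeds its evaluation budget is aborted. □

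## 4. Worst-Case Test Problems

We now show that the gain in the exponent is $O(1/s)$. A *local query* at $t$ returns the germ of $H$ at $t$. It thus supplies the value, all derivatives that exist, and the generalized Jacobian.

The construction has three parts. A convex feasibility system first encodes a secret word, which can be read only a few bits at a time. Universal hashing [16] keeps errors in this system from being amplified. Finally, the Douglas–Rachford map [17] turns the system into a sparse monotone equation. Notation is local to this section, and constants in $O(\cdot)$ are absolute.

Fix $d\ge25$ and a large absolute constant $C_0$. Set

$$r=\Big\lceil\frac{8\log_2\chi}d\Big\rceil,\quad b=\lceil2\log_2\chi\rceil,\quad B=2^r,\quad q=2^b,\quad\ell=d(b+r),$$

$$T=\Big\lfloor\frac{\chi^2}{C_0\ell^8B^6}\Big\rfloor,\qquad N=T\ell,\qquad\tau=\frac1{32BN}.$$

Assume $T\ge1$. Then

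$$B^d\ge\chi^8,\qquad B\le2\chi^{8/d},\qquad64dB^4N\le\chi^2\le q\le2\chi^2,\qquad\ell\le6d\log_2\chi.\tag{18}$$

Identify $\{0,1\}^b$ with the field $\mathbb F_q$, and $[B]=\{0,\dots,B-1\}$ with a subset of this field. Read each word $u\in\{0,1\}^\ell$ as a pair $(\alpha(u),\beta(u))\in\mathbb F_q^d\times[B]^d$. For $c\in\mathbb F_q$, put

$$\pi_c(u)=\alpha(u)+c\,\beta(u)\in\mathbb F_q^d .$$

The secret is a word $\omega\in\{0,1\}^N$, with $\omega_i=0$ for $i\le0$. Its windows are $u_j=(\omega_{j-\ell+1},\dots,\omega_j)$. We write $u*e$ for the word $u$ with its first bit deleted and the bit $e$ appended.

Let $\zeta=\exp(2\pi\mathrm i/B)$. On $\mathbb R\times\mathbb C^d$, define

$$K=\{(m,z):|z_k|\le m\ \text{for all }k\},\qquad g_\beta(m,z)=m-B^2\sum_{k=1}^d\big(m-\operatorname{Re}(z_k\zeta^{-\beta_k})\big).$$

The linear form $g_\beta$ has norm at most $2dB^2$. If $\beta\ne\beta'$, then on $K$,

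$$g_\beta+g_{\beta'}\le2m\big(1-B^2(1-\cos(\pi/B))\big)\le0.\tag{19}$$

So at most one of these forms is positive at any point of $K$.

**The feasibility system.** Stage $j$, for $0\le j<N$, consists of (R1)–(R5). The first relations move a unit mass along the windows:

$$a_0(u_0)\ge1,\qquad a_j(u)\le p_j(u,0)+p_j(u,1),\qquad p_j(u,e)\le a_{j+1}(u*e).\tag{R1}$$

The leftmost inequality belongs to stage $0$ only.

Each pair $(j,e)$ has its own variables $m,m_k,z_k,\nu_k$. For all $u$, $c\in\mathbb F_q$, $\eta\in\mathbb F_q^d$, $\gamma\in[B]$ and $k\le d$, we require

$$p_j(u,e)\le m(c,\pi_c(u)),\tag{R2}$$

$$m(c,\eta)=\sum_\gamma m_k(c,\eta,\gamma),\qquad z_k(c,\eta)=\sum_\gamma\zeta^\gamma m_k(c,\eta,\gamma),\tag{R3}$$

$$m_k(c,\eta,\gamma)\le\nu_k(\eta_k-c\gamma,\gamma),\qquad\sum_{\alpha\in\mathbb F_q}\nu_k(\alpha,\gamma)\le1,\tag{R4}$$

$$(m(c,\eta),z(c,\eta))\in K.\tag{R5}$$

If $e\ne\omega_{j+1}$ and $\eta=\pi_c(u_j)$, the set in (R5) is replaced by $K\cap\{g_{\beta(u_j)}\le\tau\}$. These *hidden cuts* are the only place where $\omega$ enters the system.

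An output stage makes $N$ copies $o_1,\dots,o_N\in\mathbb R^d$ of the last digits:

$$\tfrac{\beta_k(u)}Ba_N(u)\le o_{1,k},\qquad\Big(1-\tfrac{\beta_k(u)}B\Big)a_N(u)\le o'_k,\qquad o_{1,k}+o'_k=1,\qquad o_{i+1,k}=o_{i,k}.\tag{R6}$$

**Sparse form.** We route the long relations through complete binary trees, with new variables at the inner nodes. In a *max tree*, each node is constrained to be at most its parent. In a *sum tree*, each node equals the sum of its two children. Every variable receives a *label*, which is a binary word of length at most $b$. The variables $m,m_k,z_k$ have label $c$, and labels not specified below are empty.

- For (R2), introduce variables $p(u;w)$ with label $w$, where $p(u;\emptyset)=p_j(u,e)$. Require $p(u;w)\le p(u;w0)$ and $p(u;w)\le p(u;w1)$. For each $(c,\eta)$, join the $B^d$ variables $p(u;c)$ with $\pi_c(u)=\eta$ to the root $m(c,\eta)$ by a max tree with label $c$.
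- For (R3), use sum trees with label $c$, treating real and imaginary parts separately.
- For (R4), join the $q^d$ variables $m_k(c,\eta,\gamma)$ with $\eta_k=\alpha+c\gamma$ to the root $\nu_k(\alpha,\gamma)$ by a max tree. From the root, it branches first on the bits of $c$ and then on the other coordinates of $\eta$. Each node is labelled by the bits of $c$ read so far. Use a sum tree for the second inequality.
- For the inequalities in (R6), use max trees.

All trees have depth at most $\ell$. Apart from (R5), each constraint is now linear, with at most three variables and coefficients of modulus at most one. The variable $m(c,\eta)$ occurs in $d+3$ constraints, $a_N(u)$ in $2d+2$, and every other variable in at most four. The labels within a constraint are prefixes of one another, and the longest is the *label of the constraint*.

Multiply each variable with label $w$ by $2^{-|w|/2}$. Let $y$ have one coordinate for each occurrence of a scaled variable in a constraint. Let $\mathscr E$ be the product of the scaled constraint sets, and let $\mathscr W$ be the subspace on which all occurrences of each variable agree. Thus a point of $\mathscr W$ is an assignment of the variables. For arbitrary $y$, let $o_i(y)$ be the value of $o_i$ in $P_{\mathscr W}y$.

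**Lemma 5.** *There are absolute constants $C_1,C_2\ge1$ with the following properties.*

*(i) The set $\mathscr E\cap\mathscr W$ contains a point of norm at most $R_0:=C_1d\sqrt{\ell N}$.*

*(ii) If $y\in\mathscr W$ and $\operatorname{dist}(y,\mathscr E)\le\delta:=(C_2d\ell B^4\sqrt N)^{-1}$, then $\|o_i(y)-\beta(u_N)/B\|_\infty\le1/(8B)$ for all $i$.*

*Proof.* (i) Set $a_j(u_j)=p_j(u_j,\omega_{j+1})=1$ and $o_i=\beta(u_N)/B$. For the pair $(j,\omega_{j+1})$, write $u_j=(\alpha,\beta)$ and set, for all $c$ and $k$,

$$m(c,\pi_c(u_j))=m_k(c,\pi_c(u_j),\beta_k)=\nu_k(\alpha_k,\beta_k)=1,\qquad z_k(c,\pi_c(u_j))=\zeta^{\beta_k}.$$

Put $o'_k=1-o_{1,k}$, and set the other original variables to zero. Fill in the trees by copying, maxima and sums. All constraints hold, because each hidden cut acts on a zero vector.

Fix $c$. In each stage, the nonzero variables whose labels are prefixes of $c$ lie on $O(d)$ tree paths, apart from the $dN$ output variables. All have modulus at most one. A label $w$ is a prefix of a uniform $c$ with probability $2^{-|w|}$. So the squared scaled variables sum to $O(d\ell N)$. Each occurs at most $2d+2$ times, which proves (i).

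(ii) Measure the violation of a constraint by the distance of its unscaled variables from its unscaled set. For label $w$, this is at most $2^{|w|/2}$ times the scaled distance. Let $v_j(c)$ be the Euclidean norm of the violations of the stage-$j$ constraints whose labels are prefixes of $c$. The index $j=N$ stands for the output stage. Then

$$\sum_{j=0}^N\mathbb E_c\,v_j(c)^2\le\delta^2.\tag{20}$$

Each linear constraint counted in $v_j(c)$ fails by at most $2v_j(c)$.

Fix $j<N$, $c$, and the wrong bit $e\ne\omega_{j+1}$. Write $u_j=(\alpha,\beta)$, $\eta=\pi_c(u_j)$ and $v=v_j(c)$. Following one path in (R2) gives

$$p_j(u_j,e)\le m(c,\eta)+O(\ell v).$$

Put $\sigma_{k\gamma}=1-\cos(2\pi(\gamma-\beta_k)/B)\in[0,2]$. The hidden cut and (R3) give

$$m(c,\eta)\le\tau+B^2\sum_k\sum_{\gamma\ne\beta_k}\sigma_{k\gamma}\,m_k(c,\eta,\gamma)+O(dB^3v).$$

Following one path in (R4) gives

$$m_k(c,\eta,\gamma)\le\nu_k\big(\alpha_k+c(\beta_k-\gamma),\gamma\big)+O(\ell v),$$

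where the first argument is computed in $\mathbb F_q$.

For $\gamma\ne\beta_k$, this argument is uniform on $\mathbb F_q$ when $c$ is uniform. The sum bound in (R4) uses $q$ constraints with empty label. So the average of this $\nu_k$ term over $c$ is at most $1/q+2\,\mathbb E_cv_j(c)$. Averaging the three displays therefore gives

$$p_j(u_j,e)\le\tau+\frac{2dB^3}q+O\big(d\ell B^3\,\mathbb E_cv_j(c)\big).$$

By (R1), $a_{j+1}(u_{j+1})\ge a_j(u_j)-p_j(u_j,e)-O(\mathbb E_cv_j(c))$. Sum over $j$, and use (18), (20) and Cauchy–Schwarz. This yields

$$a_N(u_N)\ge1-\frac1{16B}-O(d\ell B^3\sqrt N\,\delta).$$

The two inequalities in (R6) with $u=u_N$ now bound $o_{1,k}$ from both sides. Their trees and the copying equations add an error $O((\ell+\sqrt N)\delta)$. Hence

$$|o_{i,k}-\beta_k(u_N)/B|\le\frac1{16B}+O(d\ell B^3\sqrt N\,\delta).$$

A large $C_2$ gives (ii). □

**The equation.** Put $\mu=\delta/R_0$ and $A(y)=P_{\mathscr E}y-P_{\mathscr W}(2P_{\mathscr E}y-y)$. For $1\le i\le N$, put

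$$\Phi_i(y)=\min\Big\{\Big(\big\|o_i(y)-\tfrac{\beta(u_N)}B\big\|_\infty-\tfrac1{8B}\Big)_+,\ \tfrac1{8B}\Big\}.$$

With an additional unknown $w\in\mathbb R^N$, define

$$H_\omega(y,w)=\big(A(y)+\mu y,\ \ w+\sqrt\mu\,\Phi(y)\big).\tag{21}$$

**Lemma 6.** *The map $H_\omega$ is monotone and $4$-Lipschitz. It is $(6d+6)$-sparse with a pattern independent of $\omega$, and its dimension is at most $\chi^{5d}$. It has a zero $(y^\mu,0)$ with $\|y^\mu\|\le R_0$.*

*Proof.* We have $A=\frac12(I-(2P_{\mathscr W}-I)(2P_{\mathscr E}-I))$, so $A$ is monotone and $1$-Lipschitz. The map $\Phi$ is also $1$-Lipschitz, because the $o_i$ use disjoint coordinates. The Lipschitz bound follows. Monotonicity follows from

$$\mu\|\Delta y\|^2-\sqrt\mu\,\|\Delta y\|\,\|\Delta w\|+\|\Delta w\|^2\ge0 .$$

A component of $A$ belongs to an occurrence of some variable, and depends only on the constraints containing that variable. By the counts above, it involves at most $6d+6$ coordinates. A coordinate influences at most $5d+3$ components of $A$ and one component of $\Phi$. Each $\Phi_i$ involves at most $4d$ coordinates.

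There are $O(dNq2^\ell)$ coordinates. Since $2^\ell=(qB)^d\le\chi^{4d+8}$, their number is at most $\chi^{4d+13}\le\chi^{5d}$ for large $C_0$.

The point in Lemma 5(i) is a zero of $A$. By monotonicity, the zero $y^\mu$ of $A+\mu I$ has norm at most $R_0$, so $\|A(y^\mu)\|\le\delta$. Moreover,

$$A(y)=(2P_{\mathscr W}-I)(P_{\mathscr W}y-P_{\mathscr E}y),$$

and the reflection is an isometry. Thus $\operatorname{dist}(P_{\mathscr W}y^\mu,\mathscr E)\le\delta$. Lemma 5(ii) gives $\Phi(y^\mu)=0$. □

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge25$ be an integer, let $\chi=LR/\varepsilon\ge2$, and suppose that*

$$T_0:=\big\lfloor c_0\,\chi^{2-48/d}(d\log_2\chi)^{-8}\big\rfloor\ge1 .$$

*Then there is a finite family of problems satisfying (H 3.1)–(H 3.3), with $s=6d+6$, $\mathscr C=\mathbb R^n_+$, $n\le\chi^{5d}$, and a common pattern and starting point, on which the following holds. Any randomized method using fewer than $T_0$ rounds, each of at most $\chi^2$ local queries, returns an $\varepsilon$-solution with probability at most $1/3$ on some member of the family.*

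*Proof.* By (18), $T\ge T_0$ for a small $c_0$. We first work with (21). Choose $\omega$ uniformly and fix the random seed of the method. We may assume that it makes $T-1$ rounds, and we regard its output as the only point of round $T$.

Say that $(y,w)$ *hits stage $j<N$* if, for some $e$ and $c$, the block $y'$ of $y$ belonging to constraint (R5) with indices $(j,e,c,\pi_c(u_j))$ satisfies $g_{\beta(u_j)}(P_Ky')>0$. Say that it *hits stage $N$* if $\|o_i(y)-\beta(u_N)/B\|_\infty<1/(2B)$ for some $i$.

All variables in (R5) have the same scale. So scaling preserves $K$ and replaces $\tau$ by $\tau/\sqrt q>0$. If a point does not hit stage $j<N$, deleting the hidden cuts of that stage leaves $P_{\mathscr E}$ unchanged near the point. If it does not hit stage $N$, every $\Phi_i$ equals $1/(8B)$ near the point.

Suppose that $u_j$ is uniform and independent of the point. For each $c$, the pair $(\pi_c(u_j),\beta(u_j))$ is then uniform on $\mathbb F_q^d\times[B]^d$. By (19), the point hits stage $j<N$ with probability at most $2q/B^d$. It hits stage $N$ with probability at most $N/B^d$.

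We use a round-by-round simulation, as in lower bounds for parallel optimization [18]. Answer round $i$ using the map in which only the stages $j<i\ell$ keep their hidden cuts, and all components of $\Phi$ are replaced by $1/(8B)$. This map depends only on $\omega_1,\dots,\omega_{i\ell}$. The points of simulated round $i$ therefore depend only on the first $(i-1)\ell$ bits, and are independent of every $u_j$ with $j\ge i\ell$.

By (18), the probability that some point of some round $i\le T$ hits a stage $j\ge i\ell$ is at most

$$T\chi^2\,\frac{N(2q+1)}{B^d}\le\frac5{C_0^2}\le\frac13 .$$

Outside this event, induction on the rounds shows that the simulated and true runs coincide. Their output then does not hit stage $N$. If it has $w\ge0$, it follows that

$$\|H_\omega(y,w)\|\ge\frac{\sqrt{\mu N}}{8B}.\tag{22}$$

Averaging over the seed, we find one $\omega$ for which every output with $w\ge0$ satisfies (22), except with probability at most $1/3$.

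It remains to shift and rescale. Add $R_0$ to every coordinate of $y$, including those of the starting point $0$. The starting point and the zero then lie in $\mathbb R^n_+$, at distance at most $R_0$ from each other. Replace the shifted map $H$ by $t\mapsto\frac{LR}{4R_0}H(R_0t/R)$. This map is $L$-Lipschitz, and the distance becomes at most $R$.

The rescaled bound (22) exceeds $\varepsilon$ provided that $\chi^2>1024B^2R_0^2/(\mu N)$. The right-hand side equals

$$\frac{1024B^2R_0^3}{\delta N}=O(d^4\ell^{5/2}B^6N)=O(\ell^8B^6T),$$

which is less than $\chi^2$ for a large $C_0$. □

Let $\mathrm e(s)$ be the infimum of the exponents $a\ge0$ for which $O_s(\chi^a\operatorname{polylog}(n\chi))$ evaluations solve every problem satisfying (H 3.1)–(H 3.3) with probability at least $2/3$.

**Corollary 1.** *For every $s\ge1$,*

$$2-\frac{320}s\le\mathrm e(s)\le2-\frac1{3s^s}.$$

*Proof.* The upper bound is Theorem 1. The lower bound is trivial for $s\le160$. For larger $s$, apply Theorem 2 with $d=\lfloor s/6\rfloor-1$. Then $48/d\le320/s$ and $\log n=O_s(\log\chi)$. □

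Taking $d=\max\{25,\lceil\log_2\chi\rceil\}$ in Theorem 2 gives $\Omega(\chi^2/\log^{16}\chi)$ evaluations with $s=O(\log\chi)$. Hence the projection estimate (3) is optimal up to logarithmic factors once logarithmically many entries per row and column are allowed.

## 5. Conclusion

For Lipschitz monotone equations with a known pattern of bounded sparsity, the $O(\chi^2)$ evaluation count of conjugate gradient projection methods can always be improved by a power of $\chi$, at the cost of logarithmic factors in the dimension. The same holds for the unconstrained $O(\chi)$ count. For constrained problems, the improvement in the exponent is at most $320/s$, even for methods that use exact Jacobians.

Three questions remain open. The true gain lies between $1/(3s^s)$ and $320/s$, and we have not determined its order. We do not know how large the gain is for banded patterns. Finally, Algorithm 1 stores large tables and solves (8) with no bound on the arithmetic cost. It establishes an evaluation complexity, and we make no claim about its numerical performance.
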